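# Minimax Active Search on Every Graph Using Survey-Risk Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active search on a graph seeks as much reward as possible from a limited number of node queries, none of which may be repeated. For rewards of Laplacian norm at most $B$, Ma, Huang and Schneider (2015) bounded the regret of two Σ-optimality rules by $\widetilde O(k\sqrt T(B\sqrt{d_T^*}+d_T^*))$, where $d_T^*$ is the effective dimension and $k$ is a tuning parameter. We determine the best possible bound of this kind on every weighted graph, up to a factor polylogarithmic in $T$. It is a quantity $\Psi_T$ defined by packings of disjoint, low-energy bumps. A randomized policy attains it at all times simultaneously, and every policy incurs regret $\Omega(\Psi_T)$ at some time up to $T$.

In particular, the earlier bound improves to $\widetilde O(\sqrt{Td_T^*}+B\sqrt{d_T^*})$. On grids, our regret is polynomially smaller than the rate $\sqrt{T\gamma_T}$ of the best kernel bandit algorithms. We also show that deterministic policies cannot achieve our guarantee.

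## 1 INTRODUCTION

An analyst searching a collection of documents gains nothing from finding the same document twice. Each inspection uses up an item, and what it reveals helps only through the similarity of that item to others. Active search on graphs models this situation: items are nodes, similarities are edge weights, and $T$ queries are compared with the $T$ best nodes.

The standard guarantees for this problem come from bandit theory, where an arm can be played repeatedly. There, one overlooked node can cause a loss in every round, so the learner needs accuracy at every node. In active search an overlooked node causes a loss once, and the learner can afford to be wrong about a small set of nodes. Bounds based on information gain or effective dimension make little use of this freedom.

We show how much the freedom is worth on each graph. Our contributions are as follows.

- We define a packing complexity $\Psi_T$ and give a policy with regret $O(\Psi_T\log(2T/\delta)\log^4(2T))$ for all $T$, with probability $1-\delta$. The constant is absolute. A polynomial-time version has logarithms of the number of nodes in place of two of these factors.
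- We prove a lower bound $\Omega(\Psi_T)$ for every graph, norm bound and noise level, again with an absolute constant.
- We bound $\Psi_T$ spectrally. Compared with Theorem 2 of Ma et al. (2015), this removes $k$, replaces $d_T^*$ by $\sqrt{d_T^*}$, and removes the factor $\sqrt T$ from the term containing $B$.

Section 2 reviews earlier results and Section 3 fixes the model. Section 4 gives the policy and the theorems, and Section 5 works out two examples. The longer proofs are in the appendices.

## 2 RELATED WORK

Garnett et al. (2012) formulated Bayesian active search. Vanchinathan et al. (2015) adapted GP-UCB (Srinivas et al., 2012) to selection without repetition. The analysis of their GP-SELECT gives regret $\widetilde O(\sqrt T(B\sqrt{\gamma_T}+\gamma_T))$ in terms of the information gain $\gamma_T$. Ma et al. (2015) replaced its exploration term by versions of the Σ-optimality criterion (Ma et al., 2013), and proved the same bound with an extra factor $k$. These are the closest earlier results.

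Sharper rates are known when repetition is allowed. Elimination gives $\widetilde O(\sqrt{Td_T^*})$ on graphs for a fixed norm bound (Valko et al., 2014; Kocák et al., 2020). Several algorithms give $\widetilde O(\sqrt{T\gamma_T})$ for general kernels (Valko et al., 2013; Camilleri et al., 2021; Li and Scarlett, 2022), and Ma and Scarlett (2026) prove a nearly matching general lower bound. Section 5.1 shows that this rate does not describe active search. Without repetition, Gaucher (2020) found optimal rates for one-dimensional covariates under Lipschitz and margin conditions, and observed that the constraint can reduce regret. Her policy, like ours, samples uniformly within cells. Jain et al. (2024) treat sparse linear rewards. We know of no earlier matching bounds for active search on an arbitrary graph.

Several of our tools are borrowed. Disjointly supported test functions are central to higher-order Cheeger and isocapacitary inequalities (Lee et al., 2014; Hua et al., 2024), and hidden bumps are standard in bandit lower bounds (Scarlett et al., 2017). Our partition procedure is a many-set version of the evolving set process, analyzed with its square-root potential (Morris and Peres, 2005; Andersen and Peres, 2009). It rounds with exponential clocks (Buchbinder et al., 2013). Covers in the resistance metric were used for graph prediction by Herbster (2008). Optimistic refinement across scales follows the zooming idea of Kleinberg et al. (2008).

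## 3 PROBLEM SETUP

The graph has a node set $V$ of size $n\ge2$, symmetric weights $A_{uv}\ge0$ and Laplacian $\mathcal L$. Fix $\omega_0,B,\sigma>0$. Let $\widetilde{\mathcal L}_0=\mathcal L+\omega_0I$, with eigenvalues $\omega_0=\lambda_1\le\dots\le\lambda_n$, and set $\lambda_{n+1}=\infty$. All of these are known. The unknown reward is a fixed member of
$$\mathcal F=\{f\in\mathbb R^V: f^\top\widetilde{\mathcal L}_0f\le B^2\}.$$

At time $t$ the policy picks a new node $v_t$ and observes $f(v_t)+\epsilon_t$. Given the past, including the policy's random choices so far, $\epsilon_t$ has mean zero and variance at most $\sigma^2$. This covers both Gaussian noise and the bounded noise of Ma et al. (2015, Theorem 2). With $v_1^*,v_2^*,\dots$ listing the nodes by decreasing reward, the regret is
$$R_T=\sum_{t=1}^T\big(f(v_t^*)-f(v_t)\big),\qquad T\le n.$$

We write $\lesssim$ for inequality up to an absolute constant, and $x_+=\max\{x,0\}$.

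### 3.1 ENERGY AND RESISTANCE

Adding a constant to $f$ does not change the regret, so we work with
$$L=\widetilde{\mathcal L}_0-\frac{\omega_0}{n}\mathbf 1\mathbf 1^\top,\qquad 
\mathcal E(f)=f^\top Lf=\sum_{\{u,v\}}\Big(A_{uv}+\frac{\omega_0}n\Big)(f(u)-f(v))^2 .$$
This is the Laplacian of a connected network, with eigenvalues $0,\lambda_2,\dots,\lambda_n$. We use three elementary facts.

- **(E1)** Composing $f$ with a $c$-Lipschitz map multiplies its energy by at most $c^2$.
- **(E2)** Disjointly supported functions satisfy $\mathcal E(\sum_i\phi_i)\le2\sum_i\mathcal E(\phi_i)$, since an edge meets at most two supports. The same holds for the quadratic form of $\widetilde{\mathcal L}_0$.
- **(E3)** Always $\mathcal E(f)\le f^\top\widetilde{\mathcal L}_0f$. If $f$ is supported on at most $n/2$ nodes, Cauchy–Schwarz gives $f^\top\widetilde{\mathcal L}_0f\le2\mathcal E(f)$.

The effective resistance $\operatorname{res}(u,v)$ in a network is the maximum of $(f(u)-f(v))^2$ over functions of unit energy. Put
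$$\psi_0=B\max_{u,v}\sqrt{\operatorname{res}(u,v)}.$$
Any two values of a function in $\mathcal F$ differ by at most $\psi_0$.

### 3.2 POSTERIOR COVARIANCE AND SURVEY RISK

For nonempty $W\subseteq V$ and $\rho>0$, let $K_W=(L+\rho I_W)^{-1}$, where $I_W$ is the diagonal indicator of $W$. This is the posterior covariance of the Gaussian field with precision $L$ after one observation of variance $1/\rho$ at each node of $W$. We use it only as a computational device. For $C\subseteq W$ define
$$p_C(v)=\rho\sum_{v'\in C}K_W(v,v'). \tag{1}$$
This is the covariance sum of Σ-optimality, restricted to $C$. Likewise, $\sum_{v\in C}p_C(v)=\rho\,\mathbf 1_C^\top K_W\mathbf 1_C$ is $\rho$ times the survey risk of $C$, that is, the posterior variance of its total reward.

## 4 METHOD

The policy first partitions a pool $U\subseteq V$ into cells on which the reward is nearly constant, apart from a few nodes. This step makes no queries. Its parameters are an accuracy $\Delta>0$ and an integer $s\ge1$, the number of exceptions allowed.

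---

**Algorithm 1** CELLS$(U,s,\Delta)$

1. Set $q=B^2/(s\Delta^2)$, $\rho=q/256$, $\eta=1/48$ and $J=\lceil16\eta^{-2}\log(32|U|)\rceil$. Make each node of $U$ a *live* singleton cell, with itself as *root*. In (1), $W$ is always the union of the current live cells.
2. Repeat $J$ times:
   - **Freeze.** While some live cell has $|C|\ge2s$ or $\sum_{v\in C}p_C(v)\ge(1-\eta)|C|$, freeze one such cell, remove it from $W$, and recompute (1).
   - **Move.** Draw an independent unit exponential $\tau_C$ for each live cell. Simultaneously move each $v\in W$ to the live cell minimizing $\tau_C/p_C(v)$. Cells keep their roots, even if the root node moves elsewhere. Discard empty cells.
3. If a live cell remains, return $\{U\}$.
4. Call a frozen cell *large* if $|C|\ge2s$, and *small* otherwise. For each large cell, add to the network $L$ a new *hub*, joined to each member by an edge of weight $q$. Choose a maximal set of hubs with pairwise resistances greater than $64/(qs)$. Merge each large cell into the cell of the chosen hub nearest to its own. Return the merged cells and the small cells.

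---

Surveying a cell will take about $\min\{|C|,m\}$ queries, where $m=1+\sigma^2/\Delta^2$. For a partition $\mathcal P$, let $\operatorname{size}_m(\mathcal P)$ be the sum of $\min\{|C|,m\}$ over all cells except one largest cell.

---

**Algorithm 2** SEARCH$(U,T,\delta)$, for $T\le|U|$

1. Let $\ell=1+\lfloor\log_2T\rfloor$ and $\kappa=2^{11}J$, with $J$ as above. Let $H$ be the least odd integer that is at least $128\log(3|U|^2/\delta)$. For a scale $\psi$ and *levels* $j=0,\dots,\ell-1$, put
$$b_j=20\ell\,2^j,\qquad\Delta_j=2^{-j}\psi,\qquad m_j=1+\sigma^2/\Delta_j^2,\qquad\varepsilon_j=11\kappa\Delta_j .$$
2. **Calibrate.** For $\psi=\psi_0,2\psi_0,4\psi_0,\dots$, draw $H$ independent partitions CELLS$(U,2^j,\Delta_j)$ at every level. Keep the first $\psi$, and its partitions, for which every level-$j$ partition has $\operatorname{size}_{m_j}\le b_j$ for all $j$. Let $j^*$ be the last level with $m_j-1\le b_j$, or $-1$ if there is none.
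3. Give every node of $U$ *index* $+\infty$ and level $-1$. Repeat the following, stopping as soon as $T$ queries have been made.
   - **Select.** Let $u$ be the largest index of an unqueried node. Among the unqueried nodes with this index, let $G$ consist of those of smallest level. If that level is $j^*$, query all of $G$ and select again. Otherwise call it $j-1$.
   - **Survey.** Go through the level-$j$ partitions and their cells $C$ in turn. The unqueried nodes of $G\cap C$, if any, form a *piece* $Q$. Query a uniformly random subset of $Q$ of size $\min\{|Q|,\lceil m_j\rceil\}$, and give the mean observation to each node of $Q$ as a *vote*. If this would take the total number of queries made for this partition above $25b_j$, skip the queries and vote $0$.
   - **Update.** Each unqueried $v\in G$ moves to level $j$. With $\hat f_j(v)$ the median of its $H$ new votes, its index becomes $\varepsilon_j\lceil1+\hat f_j(v)/\varepsilon_j\rceil$. If $j\ge1$, clip this index to $[u-6\varepsilon_j,u]$.

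---

The full policy runs in epochs $i=0,1,\dots$. Epoch $i$ calls SEARCH with confidence parameter $\delta/2^{i+1}$ and budget $2^i$, or the number of remaining nodes if that is smaller. There are two versions.

- The **full-pool** version takes all unqueried nodes as $U$. It uses polynomially many arithmetic operations in $n$ and $\log(1/\delta)$.
- The **reduced-pool** version first shrinks that set by Lemma 8. The reduction makes no queries, but we do not claim that it is efficient.

### 4.1 DISCUSSIONS

Ma et al. (2015) use covariance sums to steer queries away from peripheral nodes. Here the same sums decide which nodes can share their observations. A small cell is frozen when its survey risk is close to $|C|/\rho$, the value it would have if the graph gave no information. Such a cell can hide a reward of its own, so it is evidence that the problem is hard. The other cells exchange nodes until they freeze or disappear.

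Algorithm 2 allows about $2^j$ wrong estimates at accuracy $2^{-j}\psi$, and spends about $2^j$ queries at that level, up to logarithms. Each level therefore costs about $\psi$. Its indices need not be upper confidence bounds at every node. Clipping ensures that an error at a fine level does only a correspondingly small amount of harm.

### 4.2 REGRET ANALYSIS

An *$M$-bump* is a function $\phi:V\to[0,1]$ that equals $1$ on at least $M$ nodes. Define
$$\Lambda(d,M)=\min\Big\{\max_{i\le d}\frac{\mathcal E(\phi_i)}M:\ \phi_1,\dots,\phi_d\text{ are $M$-bumps with disjoint supports}\Big\},$$
with $\Lambda(d,M)=\infty$ if $dM>n$. Call integers $d\ge2$, $M\ge1$, $s$ and a real $\Delta>0$ *admissible* if
$$M\le s\le dM,\qquad s\Delta^2\Lambda(d,M)\le B^2,\qquad s\le d\,(1+\sigma^2/\Delta^2). \tag{2}$$
Up to constants, the second condition says that bumps covering $s$ nodes can be raised to height $\Delta$ within the norm bound. The third says that examining all $d$ bumps takes at least $s$ queries. The **packing complexity** is
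$$\Psi_T=\max\{s\Delta:\ (d,M,s,\Delta)\text{ is admissible and }s\le T\}. \tag{3}$$

For comparison, recall the quantities used by Ma et al. (2015). With $\zeta_T=\log(1+T/(\sigma^2\omega_0))$, they are
$$d_T^*=\max\Big\{i:(i-1)\lambda_i\le \frac{T}{\sigma^2\zeta_T}\Big\},\qquad
\gamma_T=\max_{|S|=T}\tfrac12\log\det\big(I+\sigma^{-2}(\widetilde{\mathcal L}_0^{-1})_{SS}\big).$$

**Lemma 1.** *We have $\psi_0/2\le\Psi_T\le T\psi_0$. For every $1\le p\le n$,*
$$\Psi_T\le2\max\Big\{\sigma\sqrt{pT},\ B\sqrt{T/\lambda_{p+1}},\ B\max_{2\le i\le p}\sqrt{i/\lambda_i}\Big\}, \tag{4}$$
*where an empty maximum is zero. Moreover,*
$$\Psi_T\le2\sigma\sqrt{Td_T^*}+2B\sqrt{d_T^*}\,\big(\omega_0^{-1/2}+\sigma\sqrt{\zeta_T}\big), \tag{5}$$
$$\Psi_T\lesssim\sigma(1+B)\sqrt{T\gamma_T}+B\sqrt{\gamma_T/\omega_0}. \tag{6}$$

*Proof.* Take a function of energy $B^2$ with extreme values $\pm\psi_0/2$. Its normalized positive and negative parts show that $(2,1,1,\psi_0/2)$ is admissible. Now fix an admissible tuple with $s\le T$ and bumps attaining $\Lambda(d,M)$. The function $\Delta\phi_1$ has energy at most $B^2$ and takes the values $0$ and $\Delta$, so $\Delta\le\psi_0$.

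By (E2), every $z$ in the span of the bumps has $\mathcal E(z)\le2\Lambda(d,M)\|z\|_2^2$. Courant–Fischer gives $\lambda_d\le2\Lambda(d,M)$. Hence (2) implies
$$s\Delta\le B\sqrt{2s/\lambda_d},\qquad\text{and}\qquad s\Delta\le\sigma\sqrt{2ds}\ \text{ if }s>2d. \tag{7}$$
The three cases $d>p$, then $d\le p$ with $s\le2d$, and $d\le p$ with $s>2d$, give (4). Taking $p=d_T^*$ gives (5), since then $p\lambda_{p+1}>T/(\sigma^2\zeta_T)$.

For (6), keep $d'=\min\{d-1,s\}$ bumps with supports of size at most $n/2$. Let $S$ contain $w=\min\{M,\lfloor s/d'\rfloor\}$ nodes of value $1$ from each, so that $s/2\le wd'\le s$. For $z=\sum_ia_i\phi_i$ we have $\|z_S\|_2^2=w\|a\|_2^2$ and, by (E2) and (E3), $z^\top\widetilde{\mathcal L}_0z\le4B^2\|a\|_2^2/\Delta^2$. Thus $(\widetilde{\mathcal L}_0^{-1})_{SS}$ has $d'$ eigenvalues that are at least $w\Delta^2/(4B^2)$. It follows that
$$\min\{d,\ s,\ s\Delta^2/(B\sigma)^2\}\lesssim\gamma_T.$$
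If the last entry is smallest, then $s\Delta\lesssim B\sigma\sqrt{T\gamma_T}$. Otherwise, use the first bound of (7) when $s\le2d$ and the second when $s>2d$. ∎

**Theorem 2.** *Let $\delta\in(0,1)$ and $f\in\mathcal F$. With probability at least $1-\delta$, the reduced-pool policy satisfies*
$$R_T\lesssim\Psi_T\,\log(2T/\delta)\log^4(2T)\qquad\text{for all }T\le n .$$
*The same holds for the full-pool policy with the bound $\Psi_T\log(n/\delta)\log(n)\log^3(2T)$.*

Treating $\sigma$ and $\omega_0$ as constants, (5) gives
$$R_T=\widetilde O\big(\sqrt{Td_T^*}+B\sqrt{d_T^*}\big),$$
in place of $\widetilde O(k\sqrt T(B\sqrt{d_T^*}+d_T^*))$. The next theorem shows that no other graph parameter can improve on $\Psi_T$.

**Theorem 3.** *Let the noise be independent $\mathcal N(0,\sigma^2)$. For every graph, all $\omega_0,B,\sigma>0$ and every $T\le n$, there is a time $t\le T$ such that every policy, even one that knows $t$, has $\mathbb ER_t\gtrsim\Psi_T$ for some $f\in\mathcal F$.*

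For $t\le T$ we always have $R_t\le T\psi_0\le2T\Psi_T$. Taking $\delta=1/(2T)$ in Theorem 2 therefore gives, under Gaussian noise,
$$\boxed{\ \Psi_T\ \lesssim\ \max_{t\le T}\ \inf_{\text{policies}}\ \sup_{f\in\mathcal F}\ \mathbb ER_t\ \lesssim\ \Psi_T\log^5(2T).\ }$$
The maximum over $t$ is needed because regret without repetition is not monotone; for example, $R_n=0$. It is the relevant benchmark for nondecreasing bounds that hold at all times, such as that of Ma et al. (2015). Theorem 2 is proved in Appendices A and B, and Theorem 3 in Appendix C.

## 5 EXAMPLES

### 5.1 Grids

Take the grid $\{1,\dots,N\}^\nu$ with unit weights, so $n=N^\nu$. Let $\omega_0=N^{-2}$, $B^2=N^{\nu-2}$ and $\sigma=1$. Then $\mathcal F$ is the discrete unit Sobolev ball. Constants in this example may depend on $\nu$. We claim that
$$\Psi_n\asymp n^{(\nu+1)/(\nu+2)} .$$

The eigenvalues satisfy $\lambda_i\asymp(i/n)^{2/\nu}$, so (4) with $p=\lceil n^{\nu/(\nu+2)}\rceil$ gives the upper bound. For the lower bound, place $d\asymp p$ disjoint cubes of side $a\asymp Np^{-1/\nu}$. In each, take a bump that equals $1$ on a central subcube of $M\asymp a^\nu$ nodes and decays linearly to zero. Then $\Lambda(d,M)=O(a^{-2})$, and (2) holds with $s=dM\asymp n$ and $\Delta$ a small multiple of $p^{-1/\nu}$.

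At $T=\lfloor n/2\rfloor$ our regret is thus $\widetilde O(T^{(\nu+1)/(\nu+2)})$. In contrast, every eigenvalue of $\widetilde{\mathcal L}_0^{-1}$ is at least $1/(4\nu+1)$, so $\sqrt{T\gamma_T}=\Omega(T)$. For $\nu\ge2$, rescaling the kernel by $B^2\ge1$ cannot decrease $\gamma_T$. Even the optimal kernel bandit rate is therefore linear here.

### 5.2 Cliques and Deterministic Policies

Take $a\ge2$ disjoint cliques, each with $2a^2$ nodes and edge weights $1/(2a^2)$. Let $\omega_0=1/a$, $B^2=3a$, $\sigma=1$ and $T=a^2$. Then $\lambda_1=\dots=\lambda_a=1/a$ and $\lambda_{a+1}\ge1$. By (4) with $p=a$, our policy has regret $\widetilde O(T^{3/4})$.

Every deterministic policy has $R_T=T$ for some binary $f\in\mathcal F$ with zero noise, a case allowed both here and in the theorem of Ma et al. (2015). To see this, answer all $T$ queries with $0$. Some clique receives at most $a$ queries. Let $f$ indicate its unqueried nodes. Then $f^\top\widetilde{\mathcal L}_0f\le a+2a=B^2$, and $f$ is consistent with all the answers. The policy has found nothing, although at least $T$ nodes have reward $1$.

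In particular, no tuning of GP-SELECT or of the GP-SOPT rules of Ma et al. (2015), with deterministic tie-breaking, satisfies Theorem 2.

## 6 CONCLUSION AND DISCUSSIONS

The packing complexity $\Psi_T$ determines, on every graph and up to logarithms of the budget, the worst regret that active search must incur by time $T$. It is attained by using survey risks to form cells and then sampling at random within them.

The bounds differ by a factor $\log^5(2T)$. Our constants are large, and we make no claim about practical performance. We have characterized the running maximum of the minimax regret, and its value at one prescribed time can be smaller. It also remains open whether a polynomial-time policy can avoid the logarithmic dependence on $n$.

## A Survey-Risk Partitions

Throughout this appendix, $q=B^2/(s\Delta^2)$ and $m=1+\sigma^2/\Delta^2$.

**Lemma 4.** *Suppose $s\Delta>\Psi_s$ and $1\le M\le s$.*

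*(a) If there are $d\ge2$ disjointly supported $M$-bumps, each of energy at most $qM$, then $d\min\{M,m\}<s$.*

*(b) Let $\phi_1,\dots,\phi_k:V\to[0,1]$ each have energy at most $qM/128$. Suppose that, for at least half of the indices $i$, there are $M$ nodes at which $\phi_i=1$ and $\phi_1=\dots=\phi_{i-1}=0$. Then $k\min\{M,m\}\le4s$.*

*Proof.* If (a) failed, $(d,M,s,\Delta)$ would be admissible, contradicting $s\Delta>\Psi_s$.

For (b), put $\chi_i=(2\phi_i-2\max_{i'<i}\phi_{i'}-1)_+$. These functions have disjoint supports, because $\chi_{i'}(v),\chi_i(v)>0$ with $i'<i$ would force $\phi_i(v)>1$. Across an edge $uv$, at most two of them change, each by at most $4\max_i|\phi_i(u)-\phi_i(v)|$. Therefore
$$\sum_i\mathcal E(\chi_i)\le32\sum_i\mathcal E(\phi_i)\le kqM/4 .$$
At least $k/2$ of the $\chi_i$ are $M$-bumps, and at most $k/4$ have energy above $qM$. This leaves $d\ge k/4$ bumps of energy at most $qM$. They satisfy $d\min\{M,m\}\le s$, by (a) if $d\ge2$ and by $M\le s$ otherwise. ∎

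**Lemma 5.** *The matrix $P=\rho\,(K_W)_{WW}$ is symmetric and doubly stochastic, and $0\preceq P\preceq I$. For a partition of $W$, the functions $p_C$ are positive and sum to $1$ on $V$. For every $f$ and every $C\subseteq W$,*
$$\sum_{u,v\in W}P(v,u)(f(v)-f(u))^2\le\frac{2\mathcal E(f)}\rho,\qquad
\mathcal E(p_C)\le\rho\sum_{v\in C}(1-p_C(v)). \tag{8}$$

*Proof.* The matrix $L+\rho I_W$ is positive definite with negative off-diagonal entries, so its inverse is entrywise positive (compare Ma et al., 2015, Lemma 3). Also $(L+\rho I_W)\mathbf 1=\rho\mathbf 1_W$. These facts give the first two sentences. For $x\in\mathbb R^W$, extended by zero to $V$,
$$\min_z\big\{\mathcal E(z)+\rho\|z_W-x\|_2^2\big\}=\rho\,x^\top(I-P)x,$$
with minimizer $z=\rho K_Wx$. Taking $x=f_W$ and comparing with $z=f$ proves the first inequality. Taking $x=\mathbf 1_C$ proves the second. ∎

Call a partition of $U$ *good for $f$* if, on $U$,
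$$f=\theta+g+\tilde g,\qquad\theta\text{ is constant on cells},\qquad\|g\|_2^2\le s(\kappa\Delta)^2,\qquad\|\tilde g\|_\infty\le\kappa\Delta, \tag{9}$$
where $\kappa=2^{11}J$.

**Lemma 6.** *For each $f\in\mathcal F$, the output of* CELLS$(U,s,\Delta)$ *is good for $f$ with probability at least $15/16$.*

*Proof.* **All cells freeze.** Condition on the state before a move. Let a live cell $C$ become $C'$, and put $X=|C'|/|C|$. For $v\in W$ and $p=p_C(v)$,
$$\Pr(v\in C'\mid\tau_C=x)=e^{-x(1-p)/p}.$$
Integrating gives $\Pr(v\in C')=p$ and $\mathbb E[\tau_C\mathbf 1\{v\in C'\}]=p^2$. Hence $\mathbb EX=1$. Since $C$ was not frozen,
$$\mathbb E[\tau_CX]=\frac{\mathbf 1_C^\top P^2\mathbf 1_C}{|C|}\le\frac{\mathbf 1_C^\top P\mathbf 1_C}{|C|}<1-\eta .$$
Using $(1-X)_+\le2|1-\sqrt X|$, $\mathbb E\tau_C^2=2$ and Cauchy–Schwarz,
$$\eta^2\le\big(\mathbb E[\tau_C(1-X)_+]\big)^2\le8\,\mathbb E(1-\sqrt X)^2=16\,(1-\mathbb E\sqrt X).$$
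Each move thus multiplies the expectation of $\sum_{C\text{ live}}\sqrt{|C|}$ by at most $1-\eta^2/16$, and freezing only decreases this sum. A live cell remains with probability at most $|U|e^{-J\eta^2/16}\le1/32$.

**Roots approximate rewards.** Let $\pi_i(v)$ be the root of the cell containing $v$ after $i$ moves, and set $e_i=\mathbb E\sum_{v\in U}(f(v)-f(\pi_i(v)))^2$. Extend the matrix $P$ of the next move by the identity on frozen nodes. Given the past, $\pi_{i+1}(v)$ has the law of $\pi_i(u)$ with $u\sim P(v,\cdot)$. Therefore
$$e_{i+1}=\mathbb E\sum_{v,u}P(v,u)\big([f(v)-f(u)]+[f(u)-f(\pi_i(u))]\big)^2 .$$
Minkowski's inequality, double stochasticity and (8) give $\sqrt{e_{i+1}}\le\sqrt{2B^2/\rho}+\sqrt{e_i}$. Since $e_0=0$, we obtain $e_J\le512J^2s\Delta^2$. With probability at least $31/32$, the function $g=f-f\circ\pi_J$ thus satisfies $\|g\|_2^2\le2^{14}J^2s\Delta^2$.

**Merging adds a uniformly small error.** Suppose both events hold. Extend $f$ to each hub by its value at the root of that hub's cell. The extension has energy at most $B^2+q\|g\|_2^2$. By maximality, each hub is within resistance $64/(qs)$ of its chosen hub, so the squared difference of their values is at most
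$$64\Delta^2+64\|g\|_2^2/s\le(\kappa\Delta)^2 .$$
Let $\theta$ be the root value on each small cell and the chosen hub's value on each merged cell. Then $\tilde g=f\circ\pi_J-\theta$ gives (9). ∎

**Lemma 7.** *If $s\Delta>\Psi_s$, every possible output $\mathcal P$ of* CELLS$(U,s,\Delta)$ *has $\operatorname{size}_m(\mathcal P)\le20s\log_2(2s)$.*

*Proof.* The output $\{U\}$ has size zero, so assume all cells freeze. Let $\Gamma(x)=\min\{1,(4x-2)_+\}$. This map is $4$-Lipschitz, vanishes for $x\le1/2$, and equals $1$ for $x\ge3/4$.

**Small cells.** Group them by the power of two $M\le s$ with $M\le\lceil|C|/2\rceil<2M$. Then $2M-1\le|C|\le4M$. List one group as $C_1,\dots,C_k$ in order of freezing. Let $p_i$ be $p_{C_i}$ at the moment $C_i$ froze, and put $\phi_i=\Gamma\circ p_i$. By (8) and (E1),
$$\mathcal E(\phi_i)\le16\rho\eta|C_i|\le qM/128 .$$

At that moment, all nodes of later cells were still in $W$. The freezing test and $\sum_{v\in W}p_i(v)=|C_i|$ give
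$$\sum_{v\in C_i}(1-p_i(v))=\sum_{v\in W\setminus C_i}p_i(v)\le\eta|C_i| .$$
So $\phi_i<1$ on at most $4\eta|C_i|$ nodes of $C_i$, and $\phi_i>0$ on at most $2\eta|C_i|$ nodes of later cells. Delete all these nodes, for every $i$. At most $24\eta Mk=Mk/2$ nodes are deleted. A cell left with fewer than $M$ nodes has lost at least $M$, so at least half of the cells retain $M$ nodes.

Lemma 4(b) now gives $\sum_i\min\{|C_i|,m\}\le4k\min\{M,m\}\le16s$. Summing over groups, the small cells contribute at most $16s\log_2(2s)$.

**Merged cells.** Let $d$ hubs be chosen. If $d\le1$ we are done, because omitting a largest cell saves at least as much as omitting the merged one.

For $d\ge2$ we use two classical facts. First, the Schur complement of a connected network's Laplacian onto $d$ terminals is the Laplacian of a connected network with the same resistances between terminals. Its quadratic form is the energy of the harmonic extension (see Dörfler and Bullo, 2013). Second, a connected network on $d$ nodes with weights $c_{ab}$ satisfies $\sum_{\{a,b\}}c_{ab}\operatorname{res}(a,b)=d-1$ (Foster, 1949).

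Take the chosen hubs as terminals. Let $h_a$ be the harmonic extension of the indicator of hub $a$. By the maximum principle these functions are nonnegative, and they sum to $1$. Their total energy is $2\sum_{\{a,b\}}c_{ab}<dqs/32$. Thus $d'>d/2$ of them have energy at most $qs/16$.

For each such hub, with cell $C$, its own edges give $\sum_{v\in C}(1-h_a(v))^2\le s/16$. Hence $h_a\ge3/4$ on at least $|C|-s\ge s$ nodes. The restrictions of $\Gamma\circ h_a$ to $V$ are therefore $d'\ge2$ disjointly supported $s$-bumps of energy at most $qs$. Lemma 4(a) gives $d'\min\{s,m\}<s$. This forces $m<s$ and $dm<2s$, so the merged cells contribute at most $2s$. ∎

## B Active Search Regret Bound

Write $\operatorname{top}_t(U)$ for the sum of the $t$ largest rewards in $U$.

**Lemma 8.** *Let $T\le|U|$. There is a set $U'\subseteq U$, chosen without knowledge of $f$, such that $T\le|U'|\le5T^4$ and*
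$$\operatorname{top}_t(U)-\operatorname{top}_t(U')\le24\,\Psi_T\log(eT)\qquad\text{for all }f\in\mathcal F,\ t\le T .$$

*Proof.* Put $\alpha_i=2\Psi_T/i$ and start with any $T$ nodes of $U$. A *step of type $i\le T$* adds $i$ nodes of $U\setminus U'$ to $U'$. It is allowed if some $\phi:V\to[0,1]$ equals $1$ on these nodes, has energy at most $B^2/(128\alpha_i^2)$, and is nonzero on fewer than $T$ nodes of the current $U'$. Take steps until none is allowed.

Fix $i$. Each step's function is nonzero on at most $T-1$ of the previously added sets. Greedy coloring therefore splits the steps of type $i$ into $T$ classes, in each of which every function vanishes on the sets added earlier. List a class in reverse order and apply Lemma 4(b) with $s=M=i$ and $\Delta=\alpha_i$. The class has at most $4i$ members. Hence $|U'|\le T+\sum_{i\le T}4i^2T\le5T^4$.

Let $\mu$ be the $T$-th largest reward in the final $U'$. If $i\le T$ nodes of $U\setminus U'$ had reward at least $\mu+12\alpha_i$, the function $\min\{1,(f-\mu)_+/(12\alpha_i)\}$ would allow another step. So the $i$-th largest reward in $U\setminus U'$ is below $\mu+24\Psi_T/i$. In a best $t$-subset of $U$, replace the nodes outside $U'$ by unused nodes among the best $T$ of $U'$. The loss is at most $\sum_{i\le T}24\Psi_T/i$. ∎

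**Lemma 9.** *For $f\in\mathcal F$, with probability at least $1-\delta$, the queries of* SEARCH$(U,T,\delta)$ *satisfy*
$$\operatorname{top}_t(U)-\sum_{i\le t}f(v_i)\lesssim H\kappa\ell^2\,\Psi_T\qquad\text{for all }t\le T .$$

*Proof.* **Calibration.** By Lemma 7, every $\psi>\Psi_T$ is accepted. By Lemma 1, the accepted scale therefore satisfies $\psi\le2\Psi_T$, and at most $\ell+1$ scales are tried. The ratio $(m_j-1)/b_j$ increases with $j$. Thus $m_j\le2b_j$ for $j\le j^*$, and $m_j>b_j$ for $j>j^*$.

**The favorable event.** Write $a_j=\kappa\Delta_j$, and fix a decomposition (9) for each good partition. Call a piece $Q$ of a good level-$j$ partition *clean* if $\sum_{v\in Q}g(v)^2\le a_j^2|Q|$.

Consider a survey of $\lceil m_j\rceil$ nodes from a clean piece that fits in the remaining budget. Let $\bar g$ and $\bar\epsilon$ be the sample means of $g$ and of the noise. Conditionally on everything before the survey,
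$$\mathbb E\bar g^2\le a_j^2,\qquad\mathbb E\bar\epsilon^2\le\sigma^2/m_j\le a_j^2 .$$
Call the survey *unlucky* if $|\bar g+\bar\epsilon|>8a_j$. This has conditional probability at most $1/16$.

By the Azuma–Hoeffding inequality, if $H$ successive events each have conditional probability at most $1/16$, then more than $H/8$ occur with probability at most $e^{-H/128}$. By Lemma 6 and a union bound over at most $(\ell+1)\ell+|U|\ell\le3|U|^2$ cases, the following hold with probability at least $1-\delta$:

- at each tried scale and each level, at most $H/8$ partitions are not good;
- at each level, each node receives at most $H/8$ votes from unlucky surveys.

Assume both from now on.

**Indices.** Say that $v$ *fails at level $j$* if $\hat f_j(v)$ is computed and $|\hat f_j(v)-f(v)|>\varepsilon_j$. If $v$ reaches level $j$ without failing at any level up to $j$, then
$$\text{its level-$j$ index lies in }[f(v),\,f(v)+3\varepsilon_j]. \tag{10}$$
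Indeed, this holds before clipping. By induction the clipping interval contains $f(v)$, so clipping preserves it.

Level-$j$ indices are multiples of $\varepsilon_j$. Indices never increase, and after level $j$ they decrease by at most $\sum_{i>j}6\varepsilon_i\le6\varepsilon_j$ in total. An update strictly lowers a node's priority in the selection step, so each pair of index and level is selected at most once.

**Few nodes fail.** We show by induction that at most $8\cdot2^j$ nodes fail at level $j\le j^*$. Fix a good level-$j$ partition. Its pieces are disjoint, because a node is surveyed at level $j$ as part of at most one set $G$.

First we check that none of its surveys is skipped. Call a piece *regular* if it contains a node that has not failed at an earlier level and has $|g|\le a_j$. For $j\ge1$, (9) and (10) show that a regular piece of $C$ comes from an index in
$$[\theta_C-2a_j,\ \theta_C+2a_j+3\varepsilon_{j-1}],$$
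where $\theta_C$ is the value of $\theta$ on $C$. This interval contains at most four multiples of $\varepsilon_{j-1}$. So each cell has at most four regular pieces. For $j=0$ it has at most one piece. Regular pieces therefore request at most
$$4\sum_C\min\{|C|,\lceil m_j\rceil\}\le8(b_j+m_j)\le24b_j$$
queries. The other pieces contain at most $8\cdot2^j+2^j\le b_j$ nodes in total, by induction and (9). The limit $25b_j$ is never exceeded.

At most $2\cdot2^j$ nodes have $|g|>a_j$ or lie in an unclean piece. Call them *atypical* for this partition. For any other node that is updated, a survey that is not unlucky gives a vote with error at most $8a_j+a_j+2a_j=\varepsilon_j$.

A failing node has at least $H/2$ inaccurate votes, so it is atypical for at least $H/4$ good partitions. There are at most $2\cdot2^jH/(H/4)=8\cdot2^j$ such nodes. This completes the induction.

**Regret.** Fix $t\le T$. Let $S$ be the first $t$ queried nodes and $S^*$ a best $t$-subset of $U$. List $S^*\setminus S$ as $x_1,x_2,\dots$ by decreasing reward, and $S\setminus S^*$ as $z_1,z_2,\dots$ by increasing reward. The gaps $r_i=f(x_i)-f(z_i)$ are nonincreasing, and their sum is the quantity to be bounded. We claim that, at every level $j$,
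$$r_i\le9\varepsilon_j\qquad\text{whenever }i>51Hb_j. \tag{11}$$

Suppose $j\le j^*$. At most $16\cdot2^j+50Hb_j\le51Hb_j$ nodes fail, or are queried in a survey, at a level up to $j$. One of the first $i$ pairs, say $(x,z)$, contains no such node. When $z$ was queried its level was at least $j$, so its index was at most $f(z)+3\varepsilon_j$. At that time $x$ was unqueried, with index at least $f(x)-6\varepsilon_j$. The selection rule gives $r_i\le f(x)-f(z)\le9\varepsilon_j$.

Suppose $j>j^*$, and take a good level-$j$ partition. Since $\operatorname{size}_{m_j}\le b_j<m_j$, at most $b_j$ nodes lie outside its largest cell. By (9), all but $b_j+2^j$ nodes of $U$ have rewards within $2a_j$ of one value. One of the first $i$ pairs avoids the exceptions, so $r_i\le4a_j$. This proves (11).

Finally, every gap is at most $\psi_0\le\varepsilon_0$. With $N=51Hb_0$, split the sum into $i\le N$ and the ranges $2^jN<i\le2^{j+1}N$ for $0\le j<\ell$. Then
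$$\sum_ir_i\le N\varepsilon_0(1+9\ell)\lesssim H\kappa\ell^2\psi\le2H\kappa\ell^2\Psi_T .\qquad∎$$

*Proof of Theorem 2.* After $t_0$ queries, the $i$-th best remaining reward is at least $f(v^*_{t_0+i})$. So $R_T$ is at most the sum, over epochs begun by time $T$, of the regret against the nodes available at the start of the epoch.

Apply Lemma 9 to each epoch, conditionally on the earlier ones. All its conclusions hold together with probability at least $1-\delta$. At most $1+\log_2T$ epochs begin by time $T$. Each has budget at most $T$ and confidence parameter at least $\delta/(2T)$.

For the full-pool policy, $H\lesssim\log(n/\delta)$ and $\kappa\lesssim\log n$. For the reduced-pool policy, Lemma 8 gives $H\lesssim\log(2T/\delta)$ and $\kappa\lesssim\log(2T)$, at an extra cost of at most $24\Psi_T\log(eT)$ per epoch. Since $\Psi_T$ is nondecreasing, summing over epochs proves both bounds. ∎

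## C Active Search Lower Bound

Fix an admissible tuple with $s\le T$ and $s\Delta=\Psi_T$, and bumps attaining $\Lambda(d,M)$. Discard one with largest support. The remaining $d'=d-1\ge d/2$ bumps are each supported on at most $n/2$ nodes, so (E3) applies to them. Put
$$m=\lfloor1+\sigma^2/\Delta^2\rfloor,\qquad\beta=\Delta/16,\qquad N_0=5000 .$$
By (2), $s\le2dm$ and $\mathcal E(\phi_i)\le B^2M/(s\Delta^2)$.

**Lemma 10.** *Let two reward functions agree outside a set $V'$ and differ by at most $\beta$ on it. Let $\Pr_0$ and $\Pr_1$ be the corresponding laws of a policy's history under Gaussian noise. If an event $F$ is determined before the $m$-th observation from $V'$ is revealed, then $\Pr_1(F)\le2\Pr_0(F)+1/1000$.*

*Proof.* Stop just before that observation, or at the end of the run, and let $Z$ be the likelihood ratio. Let $w$ be the difference of the reward functions. The squared likelihood ratio times $\exp(-\sum_iw(v_i)^2/\sigma^2)$, summed over the revealed observations, is a mean-one martingale under $\Pr_0$. Hence
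$$\mathbb E_0Z^2\le e^{(m-1)\beta^2/\sigma^2}\le e^{1/256}\le1+1/250 .$$
Now integrate the inequality $Z\le2+(Z-1)^2/4$ over $F$. ∎

*Proof of Theorem 3.* In each of two cases we find $t$ with $s/(2N_0)\le t\le s$ at which the worst-case expected regret is at least $\beta t/16$.

**Case 1: $\min\{d,s\}<N_0$.** Take $t=\min\{M,m\}$. It lies in the required range because $t\ge1$ and $s\le2dt$. For one remaining bump $\phi$, both functions $f_\pm=\pm\beta\phi/2$ lie in $\mathcal F$.

Let $\bar\phi=t^{-1}\sum_{i\le t}\phi(v_i)$. At least $t$ nodes have $\phi=1$ and at least $t$ have $\phi=0$. So $R_t=\beta t(1-\bar\phi)/2$ under $f_+$, and $R_t=\beta t\bar\phi/2$ under $f_-$. The event $F=\{\bar\phi\ge1/2\}$ is determined before the $t$-th observation. By Lemma 10, either $\Pr_-(F)\ge1/4$ or $\Pr_+(F^c)\ge1/4$. One of the two expected regrets is therefore at least $\beta t/16$.

**Case 2: $\min\{d,s\}\ge N_0$.** Take $t=\lfloor s/N_0\rfloor$. We first modify the bumps so that none contains many more rewarding nodes than we account for. Set $M_i=\min\{M,t\}$. While $4M_i\le t$ and $\phi_i>1/2$ on at least $4M_i$ nodes, replace $\phi_i$ by $\min\{1,2\phi_i\}$ and $M_i$ by $4M_i$. Supports do not change. Throughout, $\phi_i$ is an $M_i$-bump with
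$$\min\{M,t\}\le M_i\le t,\qquad\mathcal E(\phi_i)\le\frac{B^2M_i}{t\Delta^2}.$$
At the end, at most $4M_i$ of any $t$ distinct nodes have $\phi_i>1/2$.

Draw independent Bernoulli variables $\xi_i$ with means $w_i=8t/(d'M_i)$. Since $s\le dM$, we have $w_i\le16/N_0$. Let $f=\beta\sum_i\xi_i\phi_i$ and $X=\sum_i\xi_iM_i$. Then $\mathbb EX=8t$ and $\operatorname{Var}X\le8t^2$. By Chebyshev's inequality, $\Omega=\{t\le X\le15t\}$ has probability at least $5/6$. On $\Omega$, (E2) and (E3) give
$$f^\top\widetilde{\mathcal L}_0f\le4\beta^2\cdot15B^2/\Delta^2\le B^2,$$
and at least $t$ nodes have reward $\beta$. If $Y$ counts the first $t$ queries with reward above $\beta/2$, then
$$R_t\ge\beta(t-Y)/2\qquad\text{on }\Omega. \tag{12}$$

Let $N_i$ count the first $t$ queries in the support of $\phi_i$. Then $\sum_iN_i\le t$ and $Y\le\sum_i\xi_i\min\{N_i,4M_i\}$. Apply Lemma 10 to the events $\{N_i\ge\min\{l,m\}\}$ for $l=1,\dots,4M_i$, conditionally on the other Bernoulli variables. Summing over $l$ and using Markov's inequality for $l>m$ gives
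$$\mathbb E\big[\min\{N_i,4M_i\}\mid\xi_i=1\big]\le\frac{M_i}{250}+\Big(2+\frac{8M_i}m\Big)\mathbb E[N_i\mid\xi_i=0].$$
Also $\mathbb E[N_i\mid\xi_i=0]\le2\mathbb EN_i$ and $d'm\ge s/4\ge N_0t/4$. Multiplying by $w_i$ and summing over $i$,
$$\mathbb EY\le\frac{8t}{250}+\frac{64t}{N_0}+\frac{128t^2}{d'm}\le t\Big(\frac8{250}+\frac{576}{N_0}\Big)\le\frac t6 .$$
By (12), $\mathbb E[R_t\mathbf 1_\Omega]\ge\frac\beta2\big(\frac{5t}6-\frac t6\big)=\beta t/3$. The event $\Omega$ depends only on the $\xi_i$ and implies $f\in\mathcal F$. So some fixed $f\in\mathcal F$ has $\mathbb ER_t\ge\beta t/3$. ∎

## References

R. Andersen and Y. Peres. Finding sparse cuts locally using evolving sets. In *STOC*, 2009.

N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *STOC*, 2013.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. In *ICML*, 2021.

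F. Dörfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60(1), 2013.

R. M. Foster. The average impedance of an electrical network. In *Reissner Anniversary Volume: Contributions to Applied Mechanics*, 1949.

R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann. Bayesian optimal active search and surveying. In *ICML*, 2012.

S. Gaucher. Finite continuum-armed bandits. arXiv:2010.12236, 2020.

M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. In *ALT*, 2008.

B. Hua, F. Münch, and T. Wang. Cheeger type inequalities associated with isocapacitary constants on graphs. arXiv:2406.12583, 2024.

A. Jain, S. Pal, S. Choudhary, R. Narayanam, H. Chopra, and V. Krishnamurthy. Sparse linear bandits with blocking constraints. arXiv:2410.20041, 2024.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.

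T. Kocák, R. Munos, B. Kveton, S. Agrawal, and M. Valko. Spectral bandits. *Journal of Machine Learning Research*, 21, 2020.

J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. In *AISTATS*, 2022.

C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

Y. Ma, R. Garnett, and J. Schneider. Σ-optimality for active learning on Gaussian random fields. In *NIPS*, 2013.

Y. Ma, T.-K. Huang, and J. Schneider. Active search and bandits on graphs using Sigma-optimality. In *UAI*, 2015.

B. Morris and Y. Peres. Evolving sets, mixing and heat kernel bounds. *Probability Theory and Related Fields*, 133, 2005.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *COLT*, 2017.

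N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58(5), 2012.

M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. In *UAI*, 2013.

M. Valko, R. Munos, B. Kveton, and T. Kocák. Spectral bandits for smooth graph functions. In *ICML*, 2014.

H. P. Vanchinathan, A. Marfurt, C.-A. Robelin, D. Kossmann, and A. Krause. Discovering valuable items from massive data. In *KDD*, 2015.
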